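# Asymptotically Best Causal Effect Identification when Exposure and Outcome Are Cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification formulas for a causal effect are usually ranked on the premise that every unit is measured in full. We ask which formula is best when exposure and outcome are cheap, so that covariates can be bought for a subsample only. The graphical criteria for efficient adjustment then fail, and we determine exactly by how much. Suppose that the covariates cost $\gamma$ times as much as exposure and outcome. In every causal graph, the worst-case loss from preferring one ancestral adjustment set to another of equal or higher cost is $1$, $\big((1+\sqrt{1+\gamma})/2\big)^2$, or $\infty$, and the graph tells which. The middle constant also bounds the loss against sequential strategies that mix formulas. In linear Gaussian models with uniform subsampling, the criteria remain valid for all parameters if and only if at least half of the units are measured. When exposure and outcome are free, any minimal adjustment set can be the best one, and the midpoint of a backdoor path can be exponentially better than the graphically optimal set.

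## 1 Introduction

In many observational studies, exposure and outcome can be read from a registry, while the covariates needed to identify the causal effect $\tau$ require an assay or an interview. When several identification formulas are available, the investigator must decide which covariates to pay for.

Graphical criteria order many pairs of adjustment sets by asymptotic variance, and they favor covariates close to the outcome and far from the exposure [1, 2, 3]. The graphs in which an optimal set exists have been characterized [4, 5], and an optimal set always exists among those of minimum cost [6]. For arbitrary formulas, Malek and Chiappa [7] use a bandit algorithm to minimize $c_k\sigma_k^2$, the cost of an observation times the asymptotic variance.

In the experiments of [7], exposure and outcome have cost zero. An investigator facing those prices would record them on many more units than the covariates, and would remove part of $\sigma_k^2$ for free. That part differs between formulas. *Which formula is then the best, and what remains of the graphical criteria?*

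For a fixed formula, such two-phase designs and their efficient estimators are well understood [8, 9, 10, 11]. Budgets have also been optimized across data sources for given moment conditions [12] and for linear frontdoor and instrumental-variable models [13, 14]. The best influence function for complete data is known not always to give the best estimator for incomplete data [9, 13]. We know of no earlier sharp bound on this loss, and of no graphical comparison of formulas under two-phase sampling. The closest phenomenon is due to Okubo [15], who shows that the outcome-side criterion fails when the estimand is changed to the effect on the treated.

Our main result is an exact worst-case comparison of adjustment sets under the best two-phase design for each. It extends the optimality theorem of [6], which corresponds to the limit $\gamma\to0$, to every cost ratio. Its key step is an inequality between the cost-adjusted variance of an influence function and the Fisher information per unit cost that the same function carries as a score.

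Section 2 defines the criterion. Section 3 proves the inequality and the comparison theorem, and Section 4 extends the bound to sequential strategies. Section 5 finds the threshold for linear models and describes the best formulas when exposure and outcome are free. Longer proofs are in the appendices.

## 2 Causal Effect Identification with Two-Phase Sampling

Let $X\in\{0,1\}$ be the exposure, $Y$ a square-integrable outcome, and $\tau$ the average treatment effect. Recruiting a unit costs $c_0\ge0$ and reveals $F:=(X,Y,\mathcal L)$, where $\mathcal L$ is a possibly empty set of cheap covariates. Formula $k$ uses covariates $\mathcal Z_k\supseteq\mathcal L$, which cost a further $c_k>0$. Its estimator has a centered influence function $\phi_k$ with variance $\sigma_k^2$. We write
$$a_k:=\operatorname{var}(\mathbb E[\phi_k\mid F]),\qquad s_k^2:=\operatorname{var}(\phi_k\mid F),\qquad\text{so that}\quad\sigma_k^2=a_k+\mathbb E[s_k^2].$$

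**Two-Phase Designs.** A design $\pi$ measures $\mathcal Z_k$ on a recruited unit with probability $\pi(F)$. The optimally augmented estimator based on $\phi_k$ has asymptotic variance [9]
$$\sigma_k^2(\pi):=a_k+\mathbb E[s_k^2/\pi].$$
We allow $\pi=0$ where $s_k=0$, with $0/0=0$.

**Definition 1.** *The cost-adjusted variance of formula $k$ is $J_k:=\inf_\pi\,(c_0+c_k\mathbb E[\pi])\,\sigma_k^2(\pi)$.*

A large budget $B$ buys variance about $J_k/B$. Fixing $\pi\equiv1$ gives the criterion of [7]. The definition and Cauchy–Schwarz give
$$\max\Big\{c_0\sigma_k^2,\ \big(\sqrt{c_0a_k}+\sqrt{c_k}\,\mathbb E[s_k]\big)^2\Big\}\le J_k\le(c_0+c_k)\sigma_k^2.\tag{1}$$
If $s_k=0$, then $J_k=c_0\sigma_k^2$. If $c_0=0$, taking $\pi=\min(1,ts_k)$ with $t\to0$ shows that
$$J_k=c_k\,\mathbb E[s_k]^2.\tag{2}$$

**Adjustment Formulas.** Let $\mathcal G$ be a causal DAG, possibly with hidden nodes, in which $Y$ descends from $X$ and no node of $\mathcal L$ does. Let $\mathcal P(\mathcal G)$ be the set of laws that factorize over $\mathcal G$ and have $p(X=1\mid\mathrm{pa}(X))$ bounded away from $0$ and $1$. Nodes other than $X,Y$ have arbitrary state spaces. With $e_x(\mathcal Z):=p(X=x\mid\mathcal Z)$ and $\mu_x(\mathcal Z):=\mathbb E[Y\mid X=x,\mathcal Z]$, adjustment for $\mathcal Z$ has influence function
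$$\phi=\Lambda(\mathcal Z)\,(Y-\mu_X(\mathcal Z))+\mu_1(\mathcal Z)-\mu_0(\mathcal Z)-\tau,\qquad\Lambda(\mathcal Z):=\frac{2X-1}{e_X(\mathcal Z)}.\tag{3}$$

Following [3], let $\mathcal G_0$ be the restriction of $\mathcal G$ to the ancestors of $F$, with the links out of $X$ deleted. Let $\mathcal H$ be its moral graph, obtained by joining nodes that share a child and dropping directions.

**Definition 2.** *An ancestral adjustment set is a set $\mathcal Z\supseteq\mathcal L$ of observable nodes of $\mathcal H$ that contains no descendant of $X$ and separates $X$ from $Y$ in $\mathcal H$. Let $C_X(\mathcal Z)$ and $C_Y(\mathcal Z)$ be the components of $X$ and $Y$ in $\mathcal H\setminus\mathcal Z$. We write $\mathcal Z_1\preceq\mathcal Z_2$ if*
$$\mathcal Z_1\cap C_X(\mathcal Z_2)=\emptyset\quad\text{and}\quad\mathcal Z_2\cap C_Y(\mathcal Z_1)=\emptyset.$$

Ancestral sets include all adjustment sets that are minimal among those containing $\mathcal L$ [3]. For $\mathcal L=\emptyset$, they also include the optimal set of [1, 2] when it is observable. The relation $\preceq$ is the graphical criterion of [1, 2, 3], and it implies $\sigma_1^2\le\sigma_2^2$.

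## 3 Sharp Bounds for the Graphical Criteria

In Sections 3 and 4 we normalize $c_0=1$ and put
$$\gamma:=c_1,\qquad R(\gamma):=\left(\frac{1+\sqrt{1+\gamma}}2\right)^2.$$

### 3.1 Information per Unit Cost

For a centered, square-integrable $g\ne0$, define $a$, $s$, $\sigma^2$ and $J$ as above, with measurement cost $\gamma$. Let $\theta(g)>0$ be the solution of
$$\theta=a+\mathbb E[(s^2-\gamma\theta)_+].\tag{4}$$
It exists and is unique because the right side is continuous, nonincreasing in $\theta$, and positive at $0$. If $g$ is a score, design $\pi$ collects Fisher information $a+\mathbb E[\pi s^2]$ per recruited unit.

**Lemma 1.** *Every design satisfies $a+\mathbb E[\pi s^2]\le\theta(g)\,(1+\gamma\mathbb E[\pi])$. Moreover,*
$$\theta(g)\,J\le R(\gamma)\,\sigma^4.$$

*Proof.* The first claim follows from $\pi s^2\le\gamma\theta\pi+(s^2-\gamma\theta)_+$ and (4).

For the second, both sides are homogeneous of degree four in $g$, so we may assume $\theta=1$. Let $w:=\min(s,\sqrt\gamma)$. Since $s^2=w^2+(s^2-\gamma)_+$, Eq. (4) gives $\sigma^2=1+\mathbb E[w^2]$. The design $\pi=w/\sqrt\gamma$ has
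$$\gamma\pi=\sqrt\gamma\,w,\qquad s^2/\pi=\sqrt\gamma\,w+(s^2-\gamma)_+.$$
Its cost and its variance therefore both equal $1+\sqrt\gamma\,\mathbb E[w]$. The number $r:=\sqrt{R(\gamma)}$ satisfies $4r(r-1)=\gamma$, so $1+\sqrt\gamma\,w\le r(1+w^2)$ for all real $w$. Taking expectations gives $\sqrt J\le r\sigma^2$. $\square$

**Theorem 1.** *Suppose that $\mathbb E[\phi_1\phi_2]=\sigma_1^2$ and $c_1\le c_2$. Then*
$$J_1\le R(\gamma)\,J_2.$$
*For a constant design $\pi\equiv f\in(0,1]$,*
$$\sigma_1^2(f)\le\frac{(1+f)^2}{4f}\,\sigma_2^2(f).$$
*Neither constant can be lowered, even for adjustment formulas with $\mathcal Z_1\preceq\mathcal Z_2$.*

*Proof.* We may assume $\sigma_1>0$. For any design $\pi$ for formula 2, Cauchy–Schwarz gives
$$\sigma_1^4\le\big(\sqrt{a_1a_2}+\mathbb E[s_1s_2]\big)^2\le\big(a_1+\mathbb E[\pi s_1^2]\big)\,\sigma_2^2(\pi).\tag{5}$$
By the first part of Lemma 1, $\sigma_1^4\le\theta(\phi_1)J_2$. The second part then gives $J_1\le R(\gamma)J_2$.

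For $\pi\equiv f$, the AM–GM inequality gives
$$\big(a_1+f\,\mathbb E[s_1^2]\big)\big(fa_1+\mathbb E[s_1^2]\big)\le(1+f)^2\sigma_1^4/4.$$
The second factor is $f\sigma_1^2(f)$, so (5) yields the second bound. Sharpness is shown in Theorem 2 and Appendix B.2. $\square$

The second bound is a form of the Kantorovich inequality, familiar from the efficiency of least squares [16]. The hypothesis $\mathbb E[\phi_1\phi_2]=\sigma_1^2$ holds whenever $\phi_1$ is the efficient complete-data influence function of a model and $\phi_2$ is any other influence function. Theorem 1 therefore bounds the loss noted in [9] for two-phase sampling in any semiparametric model.

### 3.2 Comparison of Two Adjustment Sets

The next theorem shows that the worst case depends on the graph only through three separation statements.

**Theorem 2.** *Let $\mathcal Z_1,\mathcal Z_2$ be ancestral adjustment sets in any DAG $\mathcal G$, with $c_1\le c_2$. Then*
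$$\sup_{p\in\mathcal P(\mathcal G):\,J_2>0}\frac{J_1}{J_2}=\begin{cases}1&\text{if }\mathcal Z_1\preceq\mathcal Z_2\text{ and }\mathcal Z_1\cap C_Y(\mathcal Z_2)=\emptyset,\\ R(\gamma)&\text{if }\mathcal Z_1\preceq\mathcal Z_2\text{ and }\mathcal Z_1\cap C_Y(\mathcal Z_2)\ne\emptyset,\\ \infty&\text{otherwise.}\end{cases}$$
*The finite values are attained. The first case never occurs for two distinct minimal sets.*

*Proof Outline.* The relation $\preceq$ implies the hypothesis of Theorem 1. In the first case, $\phi_1=\mathbb E[\phi_2\mid F,\mathcal Z_1]$, so formula 1 is at least as good under every design. For the lower bounds, we build a random sign that is known to one adjustment set and to the parents of $Y$ (or of $X$), but is independent of the other set. In the second case, a suitable correlation between $Y$ and this sign gives equality in Theorem 1. Appendix B.1 has the full proof. $\square$

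Thus discarding instruments is always safe. Moving toward the outcome, or adding predictors of it, can be harmful for every $\gamma>0$, even when it adds nothing to $c_k$. By (1), the third case concerns the complete-data variances only, and we include it to complete the classification.

The set $O_c$ of [6] satisfies $O_c\preceq\mathcal Z$ for every minimum-cost set $\mathcal Z$. Whenever there are at least two such sets, its worst-case loss against the best of them is therefore exactly $R(\gamma)$. For example, $R(1)\approx1.46$, $R(3)=2.25$ and $R(8)=4$.

## 4 Sequential Strategies

The protocol of [7] lets the investigator change formula from one observation to the next. We now allow this as well. A *strategy with budget $B$* repeatedly either recruits a unit, or pays $c_k$ to measure $\mathcal Z_k$ on any unit already recruited. Its choices may depend on all past data and on independent randomness. It spends at most $B$ and returns an arbitrary estimate $\hat\tau$.

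Let $\mathcal Z_1,\dots,\mathcal Z_K$ be ancestral adjustment sets with $\mathcal Z_1\preceq\mathcal Z_k$ and $c_1\le c_k$ for all $k$, and let $\mathcal V$ be their union. Fix $p\in\mathcal P(\mathcal G)$ with finite support and $\sigma_1>0$. Let $\mathcal M$ be the set of laws of $(X,Y,\mathcal V)$ that have the same support as $p$ and satisfy
$$Y\perp\!\!\!\perp\mathcal V\mid X,\mathcal Z_1,\qquad X\perp\!\!\!\perp\mathcal Z_1\mid\mathcal Z_k\quad\text{for all }k.\tag{6}$$
These are the independences used by the graphical criterion, and $p$ satisfies them by Lemma 2 in Appendix A. They imply $\mu_x(\mathcal Z_k)=\mathbb E[\mu_x(\mathcal Z_1)\mid\mathcal Z_k]$, so all $K$ formulas have a common value $\tau(p')$ at each $p'\in\mathcal M$.

**Theorem 3.** *For every neighborhood $\mathcal U$ of $p$ in $\mathcal M$,*
$$\liminf_{B\to\infty}\ \inf_{\text{strategies}}\ \sup_{p'\in\mathcal U}\ B\,\mathbb E_{p'}\big[(\hat\tau-\tau(p'))^2\big]\ \ge\ \frac{J_1(p)}{R(\gamma)}.$$

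*Proof Outline.* Along a submodel with score $\phi_1$, no strategy collects more information than $\theta(\phi_1)B$. The van Trees inequality and Lemma 1 finish the argument. See Appendix B.3. $\square$

**Discussion.** Learning the best formula, choosing it after seeing the outcome, and pooling several formulas can together gain at most a factor $R(\gamma)$ over the best design for $\mathcal Z_1$. By Theorem 2, a single other formula can already gain that much. Armstrong [17] proves related information bounds for sequential designs.

## 5 The Best Formula in Two Models

In this section $\mathcal L=\emptyset$.

### 5.1 Linear Model

Consider a nondegenerate linear Gaussian structural equation model, with $X$ now continuous and $\tau$ the total effect. Let $U:=Y-\tau X$, and let $\rho:=\operatorname{corr}(X,U)$ measure confounding. Least squares adjustment has influence function $\phi_k=\tilde X_k\tilde U_k/\operatorname{var}(\tilde X_k)$, where tildes denote residuals given $\mathcal Z_k$. Covariates are measured on a uniformly sampled fraction $f$ of the units.

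**Theorem 4.** *Fix $f\in(0,1]$ and $|\rho|<1$, and let $b:=(1-f)(1+\rho^2)/(1+|\rho|)^2$. Over all such models with this $\rho$ and all pairs $\mathcal Z_1\preceq\mathcal Z_2$,*
$$\max\frac{\sigma_1^2(f)}{\sigma_2^2(f)}=\begin{cases}1&\text{if }f\ge\dfrac{(1-|\rho|)^2}{2(1+\rho^2)},\\[2mm]\dfrac1{4b(1-b)}>1&\text{otherwise.}\end{cases}$$
*In particular, the graphical criterion is valid in all linear Gaussian models if and only if $f\ge1/2$.*

The proof is in Appendix C.1. By the sharpness in Theorem 1, no such threshold below $f=1$ exists in the nonparametric model.

### 5.2 Nonlinear Model

Now let exposure and outcome be binary and free ($c_0=0$), with no parametric assumptions. We treat adjustment and frontdoor formulas together. Let $q:=p(X=1)$, and let
$$\delta:=\mathbb E[Y\mid X=1]-\mathbb E[Y\mid X=0]-\tau$$
be the confounding bias. Set $(w_1,w_0)=(1-q,q)$ for an adjustment formula and $(w_1,w_0)=(q,1-q)$ for a frontdoor formula. Define
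$$m:=w_1\mu_1+w_0\mu_0,\qquad\alpha_k:=\operatorname{sd}\big(e_1(\mathcal Z_k)\big),\qquad\beta_k:=\operatorname{sd}\big(m(\mathcal Z_k)\big).$$
These measure how well $\mathcal Z_k$ predicts the exposure and the outcome.

**Theorem 5.** *If $p(x,y\mid\mathcal Z_k)\ge\epsilon>0$ for all $x,y$, then*
$$\epsilon^5\max(\alpha_k,\beta_k)\le\sqrt{J_k/c_k}\le3\epsilon^{-2}\max(\alpha_k,\beta_k).$$
*Moreover, $J_k\ge\epsilon^{11}c_k|\delta|$ for an adjustment formula, and $J_k\ge\epsilon^{11}c_k|\tau|$ for a frontdoor formula.*

Up to constants, predicting the outcome is now as harmful as predicting the exposure. If $\mathcal Z_1\preceq\mathcal Z_2$, Jensen's inequality gives $\alpha_1\le\alpha_2$ and $\beta_1\ge\beta_2$. Along a chain of equally costly sets, the graphical criterion goes to one end. Theorem 5 points instead to the place where $\alpha$ and $\beta$ cross.

**Corollary 1.** *In any DAG, with any costs $c_k>0$, and for any minimal adjustment set $\mathcal Z^*$, there is a law with binary $Y$ under which $J=0$ for $\mathcal Z^*$ and $J>0$ for every other minimal set.*

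Hence the graph and the prices alone cannot rule out any minimal set. The next result gives a confounded example, and shows that the lower bounds in $|\delta|$ and $|\tau|$ have the right order.

**Proposition 1.** *Consider the DAG with $X\to Y$ and $X\leftarrow V_1\to\dots\to V_{n-1}\to Y$. Let $(2X-1,V_1,\dots,V_{n-1},2Y-1)$ be a Markov chain of uniform signs with correlation $\lambda\in(0,1)$ between neighbors, so that $\tau=0$ and $\delta=\lambda^n$. Adjustment for $V_j$ at unit cost has*
$$\sigma_j^2=\frac{1-\lambda^{2(n-j)}}{1-\lambda^{2j}},\qquad J_j=\frac{1-\lambda^{2(n-j)}}{1-\lambda^{2j}}\,\lambda^{2\min(j,n-j)}.$$
*The same $J_j$ holds for the frontdoor formula through $V_j$ when the chain is the causal path $X\to V_1\to\dots\to Y$, in which case $\tau=\lambda^n$.*

For even $n$, the midpoint has $J_{n/2}=\lambda^n$. The parent of $Y$ is selected by the graphical criteria and by the criterion of [7], but it is worse by a factor of at least $(1-\lambda^2)\lambda^{2-n}$. For $\lambda=1/2$ and $n=6$, it needs twelve times the budget:

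| Adjustment set | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ |
|---|---|---|---|---|---|
| $\sigma_j^2$ | 1.332 | 1.063 | 1.000 | 0.941 | **0.751** |
| $J_j$ | 0.333 | 0.066 | **0.016** | 0.059 | 0.188 |

The proofs for this subsection are in Appendix C.2. A similar balance is known to govern the power of tests for mediation [18].

## 6 Discussion

The choice of an identification formula cannot be separated from the choice of which units to measure. The graphical criteria lose little when exposure and outcome account for much of the cost, and $R(\gamma)$ gives the exact loss. As those variables become free, the guarantee disappears. Data-driven selection in the spirit of [7] is then needed even where the graph orders all formulas, and its target should be $J_k$.

Our results are asymptotic, and $J_k$ assumes the best design for each formula. We have not studied the sample complexity of learning it. The exact constants in Theorem 2 remain open for non-ancestral sets and for $c_1>c_2$. The model in Theorem 3 uses only the independences (6), so an estimator that exploits further constraints of the DAG may gain more. The powers of $\epsilon$ in Theorem 5 are not optimized.

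## A Graphical Tools

Lemmas 2 and 3 restate arguments from [2, 3] in the form we need. All adjustment sets here are ancestral. Note that $X$ and $Y$ have no children in $\mathcal G_0$.

**Lemma 2.** *Let $\mathcal S$ be a set of non-descendants of $X$ in $\mathcal H$. If $\mathcal S$ misses $C_X(\mathcal Z)$, then $X\perp\!\!\!\perp\mathcal S\mid\mathcal Z$. If $\mathcal S$ misses $C_Y(\mathcal Z)$, then $Y\perp\!\!\!\perp\mathcal S\mid X,\mathcal Z$.*

*Proof.* Replace $X$ by the constant $x$ in the conditional distributions of its children. The resulting law of the nodes of $\mathcal H$ factorizes over $\mathcal G_0$, so separation in $\mathcal H$ implies conditional independence under it [19]. It has the same marginal as $p$ on $X$ and its non-descendants, which gives the first claim. It agrees with $p$ on the event $\{X=x\}$, which gives the second, since $\mathcal Z$ separates $Y$ from $\{X\}\cup(\mathcal S\setminus\mathcal Z)$. $\square$

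**Lemma 3.** *If $\mathcal Z_1\preceq\mathcal Z_2$, then $\mathbb E[\phi_1\phi_2]=\sigma_1^2$. If also $\mathcal Z_1\cap C_Y(\mathcal Z_2)=\emptyset$, then $\phi_1=\mathbb E[\phi_2\mid F,\mathcal Z_1]$.*

*Proof.* Let $\mathcal W:=\mathcal Z_1\cup\mathcal Z_2$, and define $\phi_{\mathcal W}$ by (3). By Lemma 2, $e_x(\mathcal W)=e_x(\mathcal Z_2)$ and $Y\perp\!\!\!\perp\mathcal W\mid X,\mathcal Z_1$, so $\mu_x(\mathcal W)=\mu_x(\mathcal Z_1)$. Bayes' rule gives
$$\mathbb E[\Lambda(\mathcal W)\mid X,Y,\mathcal Z_1]=\mathbb E[\Lambda(\mathcal W)\mid X,\mathcal Z_1]=\Lambda(\mathcal Z_1).$$
Hence $\mathbb E[\phi_{\mathcal W}\mid F,\mathcal Z_1]=\phi_1$ and $\mathbb E[\phi_1\phi_{\mathcal W}]=\sigma_1^2$.

With $d_x:=\mu_x(\mathcal Z_1)-\mu_x(\mathcal Z_2)$, we have $\phi_2-\phi_{\mathcal W}=\Lambda(\mathcal W)d_X-(d_1-d_0)$. This is a function of $(X,\mathcal W)$ with mean zero given $\mathcal W$. It is orthogonal to $\phi_1$, because $\mathbb E[\phi_1\mid X,\mathcal W]$ depends on $\mathcal W$ only. This proves the first claim. Under the extra condition, Lemma 2 gives $\mu_x(\mathcal W)=\mu_x(\mathcal Z_2)$, so $\phi_2=\phi_{\mathcal W}$. $\square$

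**Lemma 4.** *If $\mathcal Z\ne\mathcal Z'$ are minimal, then $\mathcal Z$ meets $C_X(\mathcal Z')\cup C_Y(\mathcal Z')$.*

*Proof.* By minimality, each node of $\mathcal Z'\setminus\mathcal L$ has a neighbor in both components. A separator that misses both components must contain all these nodes. Then $\mathcal Z\supsetneq\mathcal Z'$, contradicting the minimality of $\mathcal Z$. $\square$

The next lemma uses parity secret sharing along a path.

**Lemma 5.** *Let $Q\in\{X,Y\}$, and suppose that $\mathcal Z$ meets $C_Q(\mathcal Z')$. The nodes other than $X,Y$ can be given finite-valued structural equations that do not use $X$ or $Y$, such that some uniform sign $T$ is a function of $\mathcal Z$, is a function of the parents of $Q$ in $\mathcal G_0$, and is independent of $\mathcal Z'$.*

*Proof.* Let $Q=v_0,v_1,\dots,v_l$ be a shortest path from $Q$ to $\mathcal Z$ in $\mathcal H\setminus\mathcal Z'$. Only $v_l$ lies in $\mathcal Z$, and none of $v_1,\dots,v_l$ is $X$ or $Y$. Since $Q$ has no children in $\mathcal G_0$, $v_1$ is a parent of $Q$. Give $v_1,\dots,v_l$ independent uniform signs $S_1,\dots,S_l$.

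For $2\le i\le l$, adjacency in $\mathcal H$ provides a node $k_i$ of $\mathcal G_0$ with $v_{i-1},v_i\in\{k_i\}\cup\mathrm{pa}(k_i)$. This node can compute $M_i:=S_{i-1}S_i$. Follow a directed path in $\mathcal G_0$ from $k_i$ toward $F$, and stop at the first node in $\mathcal Z\cup\{X,Y\}$, which may be $k_i$ itself. The endpoint is $Q$ or lies in $\mathcal Z$. Otherwise this path, together with $v_0,\dots,v_{i-1}$, would connect $X$ to $Y$ in $\mathcal H\setminus\mathcal Z$.

Let each node on the directed path, other than $Q$, store $M_i$. The value of a node is the tuple of its own sign, if it has one, and the products it stores. All remaining nodes are constant.

Let $I$ be the set of $i$ whose path ends at $Q$. For $i\in I$, $M_i$ is a function of the parents of $Q$. For $i\notin I$, it is a function of $\mathcal Z$. Hence
$$T:=S_1\prod_{i\in I}M_i=S_l\prod_{i\notin I}M_i$$
has the first two properties. The set $\mathcal Z'$ contains no $v_i$, so it is a function of $(M_2,\dots,M_l)$. Given these products, $S_1$ is uniform, and so is $T$. $\square$

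## B Proofs from Sections 3 and 4

Below, $\Lambda:=4X-2$ is the weight in (3) when $e_1\equiv1/2$.

### B.1 Proof of Theorem 2

**Upper bounds.** In the first case, Lemma 3 gives $a_1=a_2$ and $s_1\le s_2$, so $J_1\le J_2$. In the second case, combine Lemma 3 with Theorem 1. The statement on minimal sets follows from Lemma 4.

**Equality in the first case.** Let $X$ be a fair coin, $Y$ an independent uniform sign, and all other nodes constant. Then $J_1=J_2=4$.

**Equality in the second case.** Apply Lemma 5 with $Q=Y$ and $(\mathcal Z,\mathcal Z')=(\mathcal Z_1,\mathcal Z_2)$. Let $X$ be an independent fair coin. Let $Y$ be $T$ times an independent sign with mean $b\in(0,1)$. Then $(T,X,Y)$ is independent of $\mathcal Z_2\supseteq\mathcal L$, and
$$\phi_2=\Lambda Y,\qquad\phi_1=\Lambda(Y-bT).$$
Thus $s_2=0$ and $J_2=4$. Since $\mathbb E[T\mid F]=bY$, we have $a_1=4(1-b^2)^2$ and $s_1=2b\sqrt{1-b^2}$. With $b=\sin\omega$, Eq. (1) gives
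$$\sqrt{J_1/J_2}\ge\cos^2\omega+\sqrt\gamma\sin\omega\cos\omega=\tfrac12\big(1+\cos2\omega+\sqrt\gamma\sin2\omega\big).$$
At $2\omega=\arctan\sqrt\gamma$, the right side equals $\sqrt{R(\gamma)}$.

**The third case.** If $\mathcal Z_2$ meets $C_Y(\mathcal Z_1)$, use the last construction with the two sets exchanged. Then $J_1=4$ and $0<J_2\le4(1+c_2)(1-b^2)$.

If $\mathcal Z_1$ meets $C_X(\mathcal Z_2)$, apply Lemma 5 with $Q=X$ and $(\mathcal Z,\mathcal Z')=(\mathcal Z_1,\mathcal Z_2)$. Let $2X-1$ be $T$ times an independent sign with mean $b$, and let $Y$ be an independent uniform sign. Then $J_2=4$ and $J_1\ge\sigma_1^2=4/(1-b^2)$.

In both constructions, let $b\to1$. $\square$

### B.2 Sharpness of the Second Bound in Theorem 1

Take the DAG with $X\to Y$ and $X\leftarrow V\to Z\to Y$, where $\mathcal Z_1=\{Z\}\preceq\mathcal Z_2=\{V\}$. Let $X$ be a fair coin, $u,v$ uniform signs, and $V$ uniform on $\{2,4,\dots,2n\}$, all independent. For a non-integer $t>0$, set
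$$Z=(V,\,u-v),\qquad Y=V+tu+v.$$
This law factorizes over the DAG. Since $\mathbb E[u+v\mid u-v]=0$,
$$\phi_2=\Lambda(tu+v),\qquad\phi_1=\Lambda\,\tfrac{t+1}2\,(u+v).$$
As $t$ is not an integer, observing $Y$ is equivalent to observing $(u,V+v)$. Given this pair, $v$ is uniform unless $V+v\in\{1,2n+1\}$, so $\mathbb E[\operatorname{var}(v\mid F)]=1-1/n$. Therefore, as $n\to\infty$,
$$\frac{\sigma_1^2(f)}{\sigma_2^2(f)}\to\frac{(t+1)^2(1+1/f)}{4(t^2+1/f)}.$$
As $t\to1/f$, this tends to $(1+f)^2/(4f)$. $\square$

### B.3 Proof of Theorem 3

**A submodel.** Let $g':=\mu_1(\mathcal Z_1)-\mu_0(\mathcal Z_1)-\tau$ and $g'':=\phi_1-g'$. For small $|h|$, put
$$p_h:=p\,(1+hg')(1+hg'').$$
Since $\mathbb E[g']=0$ and $\mathbb E[g''\mid X,\mathcal V]=0$, this is a probability law. The first factor tilts the law of $(X,\mathcal V)$ by a function of $\mathcal Z_1$, which leaves $p(X\mid\mathcal Z_1,\mathcal Z_k)$ unchanged. The second tilts $p(Y\mid X,\mathcal V)$ by a function of $(X,Y,\mathcal Z_1)$. Hence $p_h\in\mathcal M$. Its score $g_h$ satisfies $g_0=\phi_1$, so $\tau(h):=\tau(p_h)$ has $\tau'(0)=\sigma_1^2$.

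Let $a_h,s_h,\theta_h$ be the quantities of Section 3.1 for $g_h$ under $p_h$. They are continuous in $h$. For $\theta_h$, this holds because the left side of (4) minus the right side has slope at least $1$ in $\theta$.

**Information of a strategy.** Change the rules so that the first measurement on a unit reveals all of $\mathcal V$ at cost $\gamma$. Any strategy can be simulated under the new rules without spending more. Let $N$ and $N'$ be the numbers of recruited and measured units, so $N+\gamma N'\le B$.

The decision rules do not depend on $h$, so the score of the transcript is a sum of boundedly many martingale differences. Recruiting unit $i$ contributes $\mathbb E_h[g_h\mid F_i]$, with conditional variance $a_h$. Measuring it contributes $g_h-\mathbb E_h[g_h\mid F_i]$, with conditional variance $s_h^2(F_i)$. The Fisher information is therefore
$$\begin{aligned}I(h)&=\mathbb E_h\Big[Na_h+\sum_{i\text{ measured}}s_h^2(F_i)\Big]\\&\le\mathbb E_h\Big[Na_h+\sum_{i\le N}\big(s_h^2(F_i)-\gamma\theta_h\big)_++\gamma\theta_hN'\Big]\\&=\theta_h\,\mathbb E_h[N+\gamma N']\le\theta_hB.\end{aligned}$$
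The last equality uses (4) and Wald's identity, since the decision to recruit unit $i$ is made before $F_i$ is seen.

**Conclusion.** Let $\nu$ be a smooth density on $[-\eta,\eta]$ that vanishes at the endpoints and has finite Fisher information $I_\nu$. Take $\eta$ small enough that $p_h\in\mathcal U$ on this interval. The van Trees inequality [20] states that
$$\int\mathbb E_h[(\hat\tau-\tau(h))^2]\,\nu(h)\,dh\ge\frac{\big(\int\tau'\nu\big)^2}{\int I\nu+I_\nu}.$$
Insert $I(h)\le\theta_hB$, multiply by $B$, and let $B\to\infty$ and then $\eta\to0$. The resulting bound is $\sigma_1^4/\theta(\phi_1)$, which is at least $J_1/R(\gamma)$ by Lemma 1. $\square$

## C Proofs from Section 5

### C.1 Linear Model

*Proof of Theorem 4.* Standardize $X$ and $U$, and put $x_k:=\operatorname{var}(\tilde X_k)$ and $u_k:=\operatorname{var}(\tilde U_k)$. Since $\mathcal Z_k$ is an adjustment set, $\tilde X_k$ and $\tilde U_k$ are independent. Hence $u_k=\operatorname{var}(Y\mid X,\mathcal Z_k)$, $\sigma_k^2=u_k/x_k$, and
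$$\mathbb E[\tilde X_k\mid F]=x_k\frac{X-\rho U}{1-\rho^2},\qquad\mathbb E[\tilde U_k\mid F]=u_k\frac{U-\rho X}{1-\rho^2}.$$
These two variables have variances $x_k^2/(1-\rho^2)$ and $u_k^2/(1-\rho^2)$, and correlation $-\rho$. Their product differs from $\mathbb E[\tilde X_k\tilde U_k\mid F]$ by a constant. It follows that $a_k=\kappa u_k^2$ with $\kappa:=(1+\rho^2)/(1-\rho^2)^2$, and
$$f\sigma_k^2(f)=u_k/x_k-(1-f)\kappa u_k^2.$$

Next, $\rho=\operatorname{cov}(\mathbb E[X\mid\mathcal Z_k],\mathbb E[U\mid\mathcal Z_k])$, so $|\rho|\le\sqrt{(1-x_k)(1-u_k)}\le1-\sqrt{x_ku_k}$. Thus $b':=(1-f)\kappa x_2u_2\le b<1$.

The independences $X\perp\!\!\!\perp\mathcal Z_1\mid\mathcal Z_2$ and $Y\perp\!\!\!\perp\mathcal Z_2\mid X,\mathcal Z_1$ give $x_1\ge x_2$ and $t:=u_1/u_2\le1$. Hence
$$\frac{\sigma_1^2(f)}{\sigma_2^2(f)}\le\frac{t(1-b't)}{1-b'}\le\frac{t(1-bt)}{1-b}.$$
If $b\le1/2$, which is the stated condition on $f$, the maximum is $1$, at $t=1$. Otherwise it is $1/(4b(1-b))$, at $t=1/(2b)$.

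For equality, take independent standard normal $V,G$ and set
$$X=\sqrt{|\rho|}\,V+\varepsilon_X,\qquad U=\operatorname{sign}(\rho)\sqrt{|\rho|}\,V+\sqrt{(1-|\rho|)(1-t)}\,G+\varepsilon_U.$$
The noises are independent Gaussians with variances $1-|\rho|$ and $t(1-|\rho|)$. For $\mathcal Z_1=\{V,G\}$ and $\mathcal Z_2=\{V\}$, we get $x_1=x_2=u_2=1-|\rho|$ and $u_1=tu_2$, so both inequalities are equalities. $\square$

### C.2 Nonlinear Model

*Proof of Theorem 5.* Drop the index $k$. Note that $\epsilon\le1/4$, that $e_x,w_x,q,1-q\ge2\epsilon$, and that $\epsilon\le q(1-q)\le1/4$. Define the following functions of $\mathcal Z$:
$$\xi_{xy}:=(x-q)\,m+(e_1-q)\,w_x\,(y-\mu_x)/e_x.$$
For adjustment, substituting $X=0$ and $X=1$ in (3) gives
$$\phi+\tau=\frac{(X-q)Y-\xi_{XY}}{q(1-q)}.$$
The frontdoor influence function (see [21] and [7, Appendix A.3]) equals, up to a function of $X$,
$$\frac{p(\mathcal Z\mid X=1)-p(\mathcal Z\mid X=0)}{p(\mathcal Z\mid X)}(Y-\mu_X)+\frac{(X-q)m}{q(1-q)}.$$
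By Bayes' rule, this is $\xi_{XY}/(q(1-q))$. In both cases,
$$q(1-q)\,\mathbb E[s]=\sum_{x,y}\Big(p(x,y)\,\min_t\mathbb E\big[p(x,y\mid\mathcal Z)(\xi_{xy}-t)^2\big]\Big)^{1/2}.$$
This lies between $\epsilon\Sigma$ and $\Sigma$, where $\Sigma:=\sum_{x,y}\operatorname{sd}(\xi_{xy})$. Hence $4\epsilon\Sigma\le\mathbb E[s]\le\Sigma/\epsilon$.

The second term of $\xi_{xy}$ has $L^2$ norm at most $\alpha/(2\epsilon)$. Therefore $\Sigma\le4\beta+2\alpha/\epsilon\le3\max(\alpha,\beta)/\epsilon$.

Conversely, $\xi_{11}-\xi_{10}=w_1(1-q/e_1)$. Since $t\mapsto1/t$ is $1$-Lipschitz on $[1,\infty)$, we have $\operatorname{sd}(1/e_1)\ge\alpha$, so $4\epsilon^2\alpha\le\Sigma$. The expression for $\xi_{10}$ then gives $2\epsilon\beta\le\Sigma+\alpha/(2\epsilon)\le\Sigma/(4\epsilon^3)$. Thus $\max(\alpha,\beta)\le\Sigma/(8\epsilon^4)$. With (2), this proves the two-sided bound.

Finally, $\mathbb E[Y\mid X=1]=\mathbb E[\mu_1]+\operatorname{cov}(e_1,\mu_1)/q$ and $\mathbb E[Y\mid X=0]=\mathbb E[\mu_0]-\operatorname{cov}(e_1,\mu_0)/(1-q)$. For adjustment, this gives $q(1-q)\delta=\operatorname{cov}(e_1,m)$. The frontdoor formula reads $\tau=\mathbb E[m\mid X=1]-\mathbb E[m\mid X=0]$, that is, $q(1-q)\tau=\operatorname{cov}(e_1,m)$. The remaining claims follow from $|\operatorname{cov}(e_1,m)|\le\max(\alpha,\beta)^2$. $\square$

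*Proof of Corollary 1.* Let $\mathcal Z_1,\dots,\mathcal Z_K$ be the other minimal sets. By Lemma 4, each $\mathcal Z_k$ meets $C_{Q_k}(\mathcal Z^*)$ for some $Q_k\in\{X,Y\}$. Run independent copies of the construction in Lemma 5, with each node holding the tuple of its values. This gives independent signs $T_k$, jointly independent of $\mathcal Z^*$, with $T_k$ a function of $\mathcal Z_k$. Draw $X$ and $Y$ conditionally independently, with
$$p(Q=1\mid\mathrm{pa}(Q))=\frac12+\frac1{4K}\sum_{k:\,Q_k=Q}T_k,\qquad Q\in\{X,Y\}.$$
Theorem 5 applies with $\epsilon=1/16$. Since $\mathcal Z^*$ is independent of $(X,Y)$, it has $\alpha=\beta=0$.

If $Q_k=X$, then $\operatorname{cov}(e_1(\mathcal Z_k),T_k)=1/(4K)$, so $\alpha_k>0$. No structural equation uses $X$, so $Y\perp\!\!\!\perp X\mid\mathcal Z_k$ and $m(\mathcal Z_k)=\mathbb E[Y\mid\mathcal Z_k]$. If $Q_k=Y$, then $\operatorname{cov}(m(\mathcal Z_k),T_k)=1/(4K)$, so $\beta_k>0$. $\square$

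*Proof of Proposition 1.* Write $x=2X-1$, $y=2Y-1$, $V=V_j$, $u=\lambda^j$ and $v=\lambda^{n-j}$. The joint law is $(1+uxV)(1+vyV)/8$, and (3) becomes
$$\phi=\frac{(x-uV)(y-vV)}{1-u^2}=\frac{xy+uv-(vx+uy)V}{1-u^2}.$$
The first form gives $\sigma_j^2=(1-v^2)/(1-u^2)$. Also,
$$p(x,y)=\frac{1+uvxy}4,\qquad\operatorname{var}(V\mid x,y)=\frac{(1-u^2)(1-v^2)}{(1+uvxy)^2}.$$
The second form then gives $\mathbb E[s]=\sigma_j\sum_{x,y}|vx+uy|/4=\sigma_j\max(u,v)$, and (2) yields $J_j$.

In the frontdoor case, the law of $(X,Y,V)$ is the same and $q=1/2$. The functions $\xi_{xy}$ are therefore unchanged, and so is $J_j$. $\square$
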